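# Minimax out-of-sample prediction from an arbitrary collection of candidate models when the design distribution is unknown

Claude

*Autonomous unpublished manuscript*

In Gaussian regression with random design, generalized cross-validation estimates the prediction errors of very many misspecified models whose dimensions are comparable to sample size. Model selection then uses only the smallest of these numbers. We ask how small a prediction error all of them together can guarantee, if any predictor may be used. The answer does not depend on how the models overlap. Plot expected residual sum of squares against residual degrees of freedom and take the lower convex hull: to first order, the minimax error is the harmonic mean of its slopes. A version of this formula is exact in finite samples. The harmonic mean is attained by a predictor built from the matrix square root of a weighted sum of residual projections, and the weights can be learned from the data. Model averaging, even with oracle weights, can be worse by a factor approaching 2, and this factor is sharp.

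## 1. Introduction

When variables are many and observations are few, quite different sets of variables often predict about equally well. Ein-Dor *et al.* (2005), for example, found that a single breast cancer data set supports many different gene lists of similar prognostic value. The usual response is to estimate the performance of each candidate and keep the winner. For Gaussian regression with random design, Leeb (2008) showed that the estimation step works under weak conditions. The models may be incorrect and non-nested, their dimensions may be proportional to the sample size $n$, and their number may be almost exponential in $n$. The covariance of the regressors is arbitrary.

We ask what the whole list of estimates is worth. Suppose that we have a bound on the prediction error of every candidate model and know nothing else about the Gaussian distribution of the data. What is the smallest prediction error that can be guaranteed, and which predictor guarantees it? The models may overlap in any way, and their union may contain far more than $n$ variables.

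### 1.1. Classical procedures

Selection and averaging are usually judged against the best procedure of their own kind. Breiman and Freedman (1983) and Leeb (2008) compare the selected model with the best candidate. For in-sample loss, Hansen (2007), Leung and Barron (2006), Bellec (2018) and Peng (2026) compare an aggregate with the best candidate or the best combination of candidates. Cui and Yang (2026) compare these two benchmarks for non-nested models and fixed design. Chen, Jiang and Zhang (2026) compute the limiting out-of-sample risk of averages of nested models of proportional dimension.

The sharp optimality results that we know for wider classes of predictors concern more special settings. For one correct model with unrestricted coefficients, least squares is minimax (Stein (1960), Mourtada (2022)). For known design covariance, see Goldenshluger and Tsybakov (2003) and Dicker (2016). Closest to our problem is Dicker (2013), who allows unknown covariance and proportional dimension, and shows that James–Stein shrinkage is asymptotically optimal among linearly equivariant rules. That corresponds to a collection consisting of the empty model and one other model.

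### 1.2. New approaches

We find the minimax error over all predictors for every finite collection of models. The main new device is to combine residual projections $Q_m$ through $(\sum_m\lambda_mQ_m)^{1/2}$. The squared length of the resulting residual vector is a weighted sum of the individual residual sums of squares, so unknown correlations between models do not enter it. A majorization inequality then shows that nested models are the least favourable configuration. Conversely, a suitable design covariance makes any collection behave as if it were nested.

Several ingredients are borrowed. Averaging leave-one-out errors over rotations goes back to the motivation of generalized cross-validation in Golub, Heath and Wahba (1979). Convex minorants underlie the monotone shrinkage of Beran and Dümbgen (1998). Our lower bounds combine the Bayesian method of Pinsker (1980) with a Hunt–Stein argument for triangular matrices, as in James and Stein (1961). They lead to a conditional law for the responses like that under Zellner's (1986) $g$-prior. The random perturbation in Section 3.2 is a form of the exponential mechanism of McSherry and Talwar (2007).

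### 1.3. Outline of this paper

Section 2 defines the problem and the predictor. Section 3.1 gives the minimax error, Section 3.2 shows that it can be attained without knowing the bounds, and Section 3.3 quantifies what averaging and selection lose. Section 4 contains examples. All proofs are in the Appendix.

## 2. Setting of the analysis

Let
$$y=\sum_{j\ge1}x_j\beta_j+u,\tag{1}$$
where all variables are jointly Gaussian with mean zero and the series converges in mean square. The error $u$ has positive variance and is independent of the regressors. Every finite set of regressors has a positive definite covariance matrix. Write $\mathcal P$ for the set of all such laws of $(y,x)$.

A model $m$ is a set of $|m|<n-1$ indices, and $\sigma^2(m)=\operatorname{Var}[y\mid x_j,\,j\in m]$. The least-squares predictor $\hat y_m$, fitted to $n$ observations, has residual sum of squares $\mathrm{RSS}(m)$ and mean squared prediction error
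$$R^2(m)=\sigma^2(m)\frac{n-1}{n-1-|m|};$$
see Leeb (2008), Section 3.1. A bound on $R^2(m)$ is therefore a bound on $\sigma^2(m)$. Fix a collection $\mathcal M$ of $M<\infty$ models and positive numbers $s=(s_m)_{m\in\mathcal M}$, and set
$$\mathcal P(s)=\{P\in\mathcal P:\ \sigma^2(m)\le s_m\text{ for all }m\in\mathcal M\}.$$
Including the empty model imposes a bound on $\operatorname{Var}[y]$.

Put $N=n+1$. Let $(Y,X)$ have $N$ independent rows drawn from (1), the last of which is the case to be predicted. A *predictor* $\hat y$ is any measurable, possibly randomized, function of $X$ and $Y_1,\dots,Y_n$. Its risk is $R(\hat y,P)=E(Y_N-\hat y)^2$.

Let $Q_m$ be the orthogonal projection in $\mathbb R^N$ onto the orthogonal complement of the columns of $X$ in $m$. Its rank is $d_m=N-|m|\ge3$, and $\|Q_mY\|^2\sim\sigma^2(m)\chi^2_{d_m}$. Set
$$\nu=\min_m d_m,\qquad D=\max_m d_m .$$

Let $G$ be the greatest convex minorant on $[0,D]$ of the origin and the points $(d_m,d_ms_m)$. Its slopes $g_i=G(i)-G(i-1)$ satisfy
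$$0<g_1=\dots=g_\nu\le\dots\le g_D.$$
Put $g_i=\infty$ for $i>D$. With $U$ uniform on the unit sphere of $\mathbb R^N$, define
$$V(s)=\Big(\frac1N\sum_{i=1}^N\frac1{g_i}\Big)^{-1},\qquad V^*(s)=E\Big[\Big(\sum_{i=1}^N\frac{U_i^2}{g_i}\Big)^{-1}\Big].\tag{2}$$

For a positive semidefinite matrix $B$ computed from $X$, the value of $Y_N$ that minimizes $Y^\top BY$ is
$$\hat y(B)=-\frac1{B_{NN}}\sum_{i=1}^nB_{Ni}Y_i .$$
The choice $B=Q_m$ gives $\hat y_m$. For non-negative weights $\lambda=(\lambda_m)\ne0$, the *square-root predictor* is
$$\hat y_\lambda=\hat y(B_\lambda),\qquad B_\lambda=\Big(\sum_{m\in\mathcal M}\lambda_mQ_m\Big)^{1/2}.\tag{3}$$
Whenever $g_d<g_{d+1}$, the point $(d,G(d))$ comes from a model. Call the first such model, in a fixed ordering, the *vertex model* at $d$. The weights $\lambda(s)$ assign $g_d^{-2}-g_{d+1}^{-2}$ to the vertex model at $d$ and zero to all non-vertex models.

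**Remark 2.1.** The following heuristic explains (3). The risk of $\hat y(B)$ is roughly $N\|BY\|^2/(\operatorname{tr}B)^2$, the generalized cross-validation formula. Bounds on the candidates control the numerator if $B^2\preceq\sum\lambda_mQ_m$, and among such matrices the square root has the largest trace. For nested models, $B_\lambda$ is a non-negative combination of the $Q_m$, so $\hat y_\lambda$ is a weighted average of the $\hat y_m$. For other collections $B_\lambda$ generally has no such form.

## 3. Theoretical analysis

Throughout, $C$ denotes an absolute constant whose value may change.

### 3.1. Finite-sample results

If the bounds are required to hold on average under a prior, the problem has an exact solution.

**Theorem 3.1.** *For every $n$, $\mathcal M$ and $s$,*
$$\inf_{\hat y}\ \sup_\Pi\int R(\hat y,P)\,\Pi(dP)=V^*(s),$$
*where $\Pi$ ranges over the priors on $\mathcal P$ with $\int\sigma^2(m)\,d\Pi\le s_m$ for all $m\in\mathcal M$. The infimum is attained, and*
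$$V(s)\le V^*(s)\le\frac{\nu}{\nu-2}V(s).$$

The value depends only on the sizes of the models and on their bounds. Disjoint models are worth exactly as much as nested models of the same sizes. For a single model, $V^*(s)$ reduces to the formula for $R^2(m)$.

The next result treats the constraints $\sigma^2(m)\le s_m$ themselves and shows that the explicit predictor (3) suffices.

**Theorem 3.2.** *If $\nu\ge5$, then*
$$\Big(1-C\Big(\frac{\log\nu}{\nu}\Big)^{1/3}\Big)V(s)\le\inf_{\hat y}\sup_{P\in\mathcal P(s)}R(\hat y,P)\le\sup_{P\in\mathcal P(s)}R(\hat y_{\lambda(s)},P)\le\frac{\nu^2\,V(s)}{(\nu-2)(\nu-4)}.$$

The error factors do not involve $s$, the number of models or the total number of regressors. They tend to one as soon as $n-\max_m|m|\to\infty$.

### 3.2. Approximation results

We now learn the weights from the training sample. Set
$$\epsilon=\Big(\frac{\log(M+1)}{\nu}\Big)^{1/3},\qquad\kappa=\epsilon^2\nu,$$
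and define a predictor $\tilde y$ as follows.

1. Compute $\tilde s_m=\mathcal E_m^{1/\kappa}\,\mathrm{RSS}(m)/d_m$, where the $\mathcal E_m$ are independent standard exponential variables.
2. Group the models by the value of $\lfloor\epsilon^{-1}\log(d_m/\nu)\rfloor$. In each group, keep the model with the smallest $\tilde s_m$.
3. Compute the weights $\lambda(\tilde s)$ for the collection of kept models, and use them in (3).

Beyond the residual sums of squares needed for model selection, this requires one planar convex hull and one matrix square root. Averaging $\tilde y$ over the $\mathcal E_m$ gives a non-randomized predictor with no larger risk.

**Theorem 3.3.** *If $\epsilon\le1/32$, then for every $P\in\mathcal P$,*
$$R(\tilde y,P)\le(1+C\epsilon)\,V\big((\sigma^2(m))_{m\in\mathcal M}\big).$$

**Corollary 3.4.** *Consider a sequence of collections with $\log(M+1)/\nu\to0$.*

(i) *Uniformly in $s$, both $\sup_{P\in\mathcal P(s)}R(\tilde y,P)$ and the minimax risk over $\mathcal P(s)$ equal $(1+o(1))V(s)$.*

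(ii) *With $\hat\sigma^2(m)=\mathrm{RSS}(m)/(n-|m|)$, uniformly over $\mathcal P$,*
$$\frac{V(\hat\sigma^2(\cdot))}{V(\sigma^2(\cdot))}=1+O_p\Big(\sqrt{\log(M+1)/\nu}\Big).$$

Thus one predictor is asymptotically minimax for all $s$ at once, and its guarantee can be estimated. The hypothesis is weaker than the condition $\log(M+1)/(n(1-r_n)^3)\to0$ in Theorem 3.4 of Leeb (2008), where $r_n=\max_m|m|/n$.

### 3.3. Other predictors

For a probability vector $w$, let $\rho^2(w)$ be the mean squared error of the average $\sum w_m\hat y_m$, conditional on the training sample. Define
$$J_s(w)=\sum_{m,l\in\mathcal M}w_mw_l\frac{N\sqrt{s_ms_l}}{\max(d_m,d_l)},\qquad V_{\rm av}(s)=\min_wJ_s(w),\qquad V_{\rm sel}(s)=\min_m\frac{Ns_m}{d_m}.$$

**Theorem 3.5.** *Let $n\to\infty$ with $r_n\le r<1$. The following statements hold uniformly in $\mathcal M$ and $s$.*

(i) *For all non-random $w$ and all $P\in\mathcal P(s)$, we have $E\rho^2(w)\le(1+o(1))J_s(w)$.*

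(ii) *Suppose that every model contains a regressor that belongs to no other model. Then there is a $P\in\mathcal P(s)$ under which, with probability tending to one,*
$$\rho^2(w)\ge(1-o(1))J_s(w)\quad\text{for all }w.$$

For collections as in (ii), $V_{\rm av}$ is therefore the asymptotic minimax risk of model averaging, and $V_{\rm sel}$ is that of model selection. This remains true if an oracle who knows both $P$ and the training sample chooses the weights.

**Proposition 3.6.** *For every $\mathcal M$ and $s$,*
$$V_{\rm av}(s)\le2V(s),\qquad V(s)\le V_{\rm sel}(s)\le\Big(1+\frac12\log\frac D\nu\Big)V(s).$$

Both upper bounds are asymptotically sharp, as the second scenario below shows.

## 4. Numerical results

The numbers in this section are limits of the formulas above as $n\to\infty$. They are not simulation results.

### 4.1. Two scenarios

In both scenarios the models are disjoint and $s_m=d_m/N$, so that every candidate has prediction error at most $1+o(1)$.

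First take two models of sizes $n/2$ and $7n/8$. Their union cannot be fitted by least squares. Selection guarantees an error of $1$, averaging guarantees $3/4$, and the square-root predictor guarantees $5/8$. No predictor guarantees less.

Next take one model of each size $1,\dots,\lfloor rn\rfloor$, and put $\tau=-\log(1-r)$. By (2) and by (6) below,
$$\frac1V=1+\sum_{d=\nu+1}^D\frac1{2d-1}\to1+\frac\tau2,\qquad\frac1{V_{\rm av}}=1+\sum_{d=\nu+1}^D\big(\sqrt d-\sqrt{d-1}\big)^2\to1+\frac\tau4 .$$

| $r$ | Selection | Averaging | All predictors |
|---|---|---|---|
| 0.1 | 1 | 0.974 | 0.950 |
| 0.5 | 1 | 0.852 | 0.743 |
| 0.9 | 1 | 0.635 | 0.465 |
| 0.99 | 1 | 0.465 | 0.303 |

The ratio of the last two columns tends to 2 as $r\to1$.

### 4.2. Discussion

The gains over selection are substantial only if some models have dimension comparable to $n$. As in Leeb (2008), errors include the noise variance, so the approximations say little about excess risk when all models are small.

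The least favourable designs are nearly collinear. If the covariance is known or well conditioned, the upper bounds remain valid but may be improvable. Gaussianity is used throughout, and we do not claim that the exponents $1/3$ in the error factors are optimal.

## Appendix: Proofs

### A.1. Auxiliary results

For weights $\lambda$, put
$$\Lambda(t)=\sum_{m:\,d_m\ge t}\lambda_m,\qquad T(\lambda)=\int_0^D\sqrt{\Lambda(t)}\,dt=\sum_{i=1}^N\sqrt{\Lambda(i)},\qquad F(\lambda,s)=\frac{N\sum_m\lambda_md_ms_m}{T(\lambda)^2}.$$

**Lemma A.1.** (i) *We have $V(s)=\min_\lambda F(\lambda,s)=F(\lambda(s),s)$. In particular, $V$ is concave, non-decreasing and homogeneous of degree one.*

(ii) *If a positive function $\gamma$ satisfies $\int_0^{d_m}\gamma\le d_ms_m$ for all $m$, then $N/V(s)\le\int_0^D1/\gamma$.*

**Proof.** For $\gamma$ as in (ii), the Cauchy–Schwarz inequality gives
$$\sum_m\lambda_md_ms_m\ge\int_0^D\Lambda\gamma\ge T(\lambda)^2\Big/\int_0^D\frac1\gamma.$$
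The choice $\gamma=G'$ yields $F(\lambda,s)\ge V(s)$. For this $\gamma$ and $\lambda=\lambda(s)$, both inequalities are equalities, because only vertex models have weight and $\Lambda=(G')^{-2}$. This proves (i). Part (ii) follows from the display with $\lambda=\lambda(s)$. □

**Lemma A.2.** *The eigenvalues $\alpha_1\ge\dots\ge\alpha_N$ of $\sum\lambda_mQ_m$ are majorized by $(\Lambda(1),\dots,\Lambda(N))$. Consequently,*
$$\operatorname{tr}B_\lambda\ge T(\lambda)\ge\nu\|B_\lambda\|.$$

**Proof.** Let $\Omega$ project onto $k$ leading eigenvectors. Then
$$\sum_{i\le k}\alpha_i=\sum_m\lambda_m\operatorname{tr}(\Omega Q_m)\le\sum_m\lambda_m\min(k,d_m)=\sum_{i\le k}\Lambda(i),$$
with equality for $k=N$. This is Ky Fan's argument; see Marshall, Olkin and Arnold (2011) for the facts on majorization used here. Concavity of the square root now gives $\sum\sqrt{\alpha_i}\ge\sum\sqrt{\Lambda(i)}$. Finally, $\Lambda(i)=\sum_m\lambda_m\ge\alpha_1$ for $i\le\nu$. □

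**Lemma A.3.** *Let $B\ne0$ be positive semidefinite with $b=\operatorname{tr}B\ge\nu\|B\|$. For positive integers $k<\nu/2$,*
$$E(U^\top BU)^{-k}\le\Big(\frac Nb\Big)^k\prod_{l=1}^k\frac\nu{\nu-2l}.$$
*For $v\in\mathbb R^N$, the variable $\phi=(U^\top v)^2/(U^\top BU)^2$ satisfies*
$$E\phi\le\frac{\nu^2}{(\nu-2)(\nu-4)}\,\frac{N\|v\|^2}{b^2}\quad(\nu\ge5),\qquad(E\phi^2)^{1/2}\le C\frac{N\|v\|^2}{b^2}\quad(\nu\ge32).$$

**Proof.** Take $B=\operatorname{diag}(b_i)$ and $U=\zeta/\|\zeta\|$, with $\zeta$ standard normal. Since $b_i\le b/\nu$, concavity gives
$$\sum_i\log(1+2tb_i)\ge\nu\log(1+2tb/\nu),\qquad t>0.$$
So the Laplace transform of $\zeta^\top B\zeta$ is at most that of $b\chi^2_\nu/\nu$. Integrating against $t^{k-1}$ yields
$$E(\zeta^\top B\zeta)^{-k}\le b^{-k}\prod_{l\le k}\frac\nu{\nu-2l}.$$
The first claim follows because $\|\zeta\|$ is independent of $U$ and $E\|\zeta\|^{-2k}\ge N^{-k}$. Similarly,
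$$\frac{E\phi}N\le E\frac{(\zeta^\top v)^2}{(\zeta^\top B\zeta)^2}=\sum_iv_i^2\,E\frac{\zeta_i^2}{(\zeta^\top B\zeta)^2}\le\|v\|^2E(\zeta^\top B\zeta)^{-2}.$$
The last step uses that $(\zeta^\top B\zeta)^{-2}$ is non-increasing in $\zeta_i^2$. The bound on $E\phi^2$ follows from Cauchy–Schwarz, the case $k=8$, and $E(U^\top v)^8\le105\|v\|^8/N^4$. □

The next lemma makes all models of the same size nearly identical.

**Lemma A.4.** *Let $z_1,\dots,z_K$ be centered and jointly Gaussian, and let the $\varepsilon_j$ be independent standard normals, independent of $z$. For $j$ in a finite set of positive integers and $\delta>0$, put*
$$x_j=\sum_{l=1}^K(\delta j)^{l-1}z_l+\delta^K\varepsilon_j .$$
*These variables have positive definite covariance. The span of any $k\le K$ of them has a basis that converges coefficientwise to $(z_1,\dots,z_k)$ as $\delta\to0$.*

**Proof.** The terms $\varepsilon_j$ give positive definiteness. For $k$ distinct indices, the Vandermonde matrix $(j^{l-1})_{j,\,l\le k}$ is invertible. Applying its inverse produces variables $\delta^{l-1}z_l+O(\delta^k)$ for $l\le k$. Divide by $\delta^{l-1}$. □

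**Lemma A.5.** *Let $0<\gamma_1=\dots=\gamma_\nu\le\dots\le\gamma_N<\infty$. With $\zeta_0,\dots,\zeta_N$ independent standard normals, independent of $U$, put*
$$t_d=\frac{\sum_{i=1}^d\gamma_i\zeta_i^2}{\sum_{i=1}^d\zeta_i^2},\qquad\Theta=\Big(\sum_{i=1}^N\frac{U_i^2}{\gamma_i}\Big)^{-1}.$$
*For every $\eta>0$ there is a random $P\in\mathcal P$, jointly distributed with $(t_d)$, with the following properties.*

(a) *We have $\operatorname{Var}[y]\le\gamma_N$. With probability at least $1-\eta$, $\sigma^2(m)\le t_{d_m}+\eta$ for all $m\in\mathcal M$.*

(b) *If the sample is drawn from $P$, then for every predictor and every $\ell>0$,*
$$E\min\{(Y_N-\hat y)^2,\ell\}\ge E\min\{\zeta_0^2\Theta,\ell\}-\eta\ell .$$

**Proof.** *Step 1: a conditionally Gaussian response.* Let $K=N-\nu$ and
$$b_i=\zeta_i\big/(\zeta_1^2+\dots+\zeta_i^2)^{1/2}.$$
The $b_i$ are independent, since the length and direction of a standard normal vector are independent. Moreover $t_i=t_{i-1}+b_i^2(\gamma_i-t_{i-1})$ and $t_{i-1}\le\gamma_i$.

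For $k\le K$ and $i=N-k+1$, put $\theta_k=b_i\sqrt{\gamma_i-t_{i-1}}$. With independent standard normals $\xi_0,\dots,\xi_K$, let
$$y=\sum_{k=1}^K\theta_k\xi_k+\sqrt{\gamma_1}\,\xi_0 .$$
For given $\theta$, we have $\operatorname{Var}[y\mid\xi_1,\dots,\xi_k]=t_{N-k}$.

Let $\Xi_0,\dots,\Xi_K\in\mathbb R^N$ be the sample columns, and add independent standard normal columns $\Xi_{K+1},\dots,\Xi_N$. Gram–Schmidt gives $(\Xi_1,\dots,\Xi_N)=OS$, with $O=(q_1,\dots,q_N)$ Haar distributed and $S$ upper triangular. Put $S_{k0}=q_k^\top\Xi_0$. By the Bartlett decomposition, the variables $S_{kl}$ $(k\le l)$ and $S_{k0}$ are independent of each other and of $O$. We have $S_{kk}\sim\chi_{N-k+1}$, and the others are standard normal.

For $k>K$, $q_k^\top Y=\sqrt{\gamma_1}S_{k0}$. For $k\le K$,
$$q_k^\top Y=S_{kk}b_i\sqrt{\gamma_i-t_{i-1}}+\Big(\sum_{k<l\le K}S_{kl}\theta_l+\sqrt{\gamma_1}S_{k0}\Big).$$
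Condition on $O$, on $b_1,\dots,b_{i-1}$ and on all $S_{k'l}$ with $k'>k$. These determine $q_{k'}^\top Y$ for $k'>k$. The product $S_{kk}b_i$ is standard normal, and the bracket is independent of it and normal with variance $t_{i-1}$. So the conditional law of $q_k^\top Y$ is $\mathcal N(0,\gamma_i)$. Hence
$$Y\mid O\sim\mathcal N(0,\Gamma),\qquad\Gamma=\sum_k\gamma_{N-k+1}q_kq_k^\top .$$

Given $O$ and $Y_1,\dots,Y_n$, the variable $Y_N$ is normal with variance $1/(\Gamma^{-1})_{NN}$, which is distributed as $\Theta$. The mean of a normal law minimizes expected truncated squared error. Thus (b) holds with $\eta=0$ for randomized predictors that see only $O$ and $Y_1,\dots,Y_n$.

*Step 2: hiding $S$.* Independently of everything above, draw independent parameters $a\sim\mathcal N(0,A_0I_K)$ and $c_k\sim\mathcal N(0,A_kI_{k-1})$. Put
$$z_k=e^{a_k}\xi_k+\sum_{l<k}c_{kl}z_l,\qquad k\le K.$$
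The first $k$ of these span the same space as $\xi_1,\dots,\xi_k$. Their sample columns satisfy
$$Z_k=e^{a'_k}q_k+\sum_{l<k}c'_{kl}Z_l,\qquad a'_k=a_k+\log S_{kk},\quad c'_k=c_k+f_k,$$
where $f_k$ is the coefficient vector in the regression of $e^{a_k}\Xi_k$ on $Z_1,\dots,Z_{k-1}$. So $Z$ is a function of $(O,a',c')$.

Given $\Xi$, $Y$, $a'$ and $c'_1,\dots,c'_{k-1}$, the vector $c'_k$ has law $\mathcal N(f_k,A_kI)$. Coupling one block at a time shows that the laws of $(\Xi,Y,a',c')$ and $(\Xi,Y,a,c)$ differ in total variation by at most
$$E\min\Big\{1,\frac{\|(\log S_{kk})_{k\le K}\|}{\sqrt{A_0}}\Big\}+\sum_kE\min\Big\{1,\frac{\|f_k\|}{\sqrt{A_k}}\Big\}.$$
The law of $f_k$ does not depend on $A_k,A_{k+1},\dots$. Choosing $A_0,A_1,\dots$ successively, we can make this bound smaller than $\eta$. Since $(a,c)$ is independent of $(O,Y)$, Step 1 gives (b) for predictors that see $Z$ and $Y_1,\dots,Y_n$.

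*Step 3: the regressors.* Define the regressors that occur in $\mathcal M$ by Lemma A.4, and let all others be independent standard normals. For given $(\theta,a,c)$, this defines a law in $\mathcal P$. The matrix $X$ is a function of $Z$ and independent noise, so (b) holds for every $\delta$. For each value of the parameters, Lemma A.4 gives $\limsup_{\delta\to0}\sigma^2(m)\le t_{d_m}$. Since $\mathcal M$ is finite, (a) holds for small $\delta$. □

### A.2. Proofs of main results

We use the following consequence of rotation invariance. The error of $\hat y(B)$ is $(BY)_N/B_{NN}$, and $\mathrm{RSS}(m)$ is the minimum of $Y^\top Q_mY$ over $Y_N$. Multiplying $(Y,X)$ from the left by an independent Haar matrix preserves its law and conjugates every $Q_m$. So if $B$ is constructed equivariantly from the $Q_m$, we may make the simultaneous replacements
$$Y_N-\hat y(B)\ \to\ \frac{U^\top BY}{U^\top BU},\qquad\mathrm{RSS}(m)\ \to\ \|Q_mY\|^2-\frac{(U^\top Q_mY)^2}{U^\top Q_mU},\tag{4}$$
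with $U$ independent of $(Y,X)$.

**Proof of Theorem 3.1.** The comparison of $V^*$ with $V$ follows from Jensen's inequality and Lemma A.3 with $k=1$.

*Upper bound.* The function $g\mapsto E(\sum_{i\le D}U_i^2/g_i)^{-1}$ is symmetric and concave on $(0,\infty)^D$. Its partial derivatives are
$$L_i=E\frac{U_i^2/g_i^2}{(\sum_jU_j^2/g_j)^2}.$$
Hence $L_1\ge\dots\ge L_D$, with $L_d=L_{d+1}$ whenever $g_d=g_{d+1}$. Put $L_i=0$ for $i>D$. Give the vertex model at $d$ the weight $L_d-L_{d+1}$, and give non-vertex models weight zero. Then $\Lambda(i)=L_i$ and
$$\sum_m\lambda_md_ms_m=\sum_{i\le D}L_ig_i=V^*(s).$$

By Lemma A.2, the eigenvalue vector $\alpha$ of $A=\sum\lambda_mQ_m$ is majorized by $(L_i)$. It is therefore a convex combination of permutations of $(L_i)$. For measurability, take the mixing weights of least Euclidean norm. Draw a permutation $\pi$ with these probabilities. Independently, draw a uniformly random orthonormal basis $(v_i)$ with $Av_i=\alpha_iv_i$. Use the predictor $\hat y(B)$ with
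$$B=\sum_ig_{\pi(i)}^{-1}v_iv_i^\top .$$
This construction is equivariant in law. By sign symmetry, the mean over $U$ of the squared error in (4) is $\sum_iL_{\pi(i)}(v_i^\top Y)^2$. Its mean over $\pi$ is $Y^\top AY$. So the risk equals $\sum\lambda_md_m\sigma^2(m)$ for every $P$, and its integral under any permitted prior is at most $V^*(s)$.

*Lower bound.* Fix $0<h<1$ and a finite $\gamma^*\ge g_D$. Apply Lemma A.5 with $\gamma_i=(1-h)\min(g_i,\gamma^*)$. By symmetry,
$$Et_{d_m}=(1-h)G(d_m)/d_m\le(1-h)s_m.$$
Part (a) gives $E\sigma^2(m)\le(1-h)s_m+\eta+\eta\gamma^*$, so the prior is permitted for small $\eta$. In (b), let $\eta\to0$, $\ell\to\infty$, $\gamma^*\to\infty$ and $h\to0$, in this order. The right-hand side tends to $V^*(s)$. □

**Proof of Theorem 3.2.** We have $\|B_\lambda Y\|^2=\sum\lambda_m\|Q_mY\|^2$. By (4) and Lemmas A.2 and A.3,
$$R(\hat y_\lambda,P)\le\frac{\nu^2}{(\nu-2)(\nu-4)}F(\lambda,\sigma^2(\cdot)).$$
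Lemma A.1 now gives the upper bound.

For the lower bound, we may assume that $\nu$ exceeds an absolute constant. Put $h=(\log\nu/\nu)^{1/3}$. We cap the growth of the slopes so that the prior concentrates. Writing $\bar\gamma_d=d^{-1}\sum_{i\le d}\gamma_i$, define
$$\gamma_i=g_1\quad(i\le\nu),\qquad\gamma_i=\min\{g_i,\bar\gamma_{i-1}/h\}\quad(\nu<i\le N).$$
By induction this sequence is finite and non-decreasing. It satisfies $\gamma_d\le\bar\gamma_d/h$ and $\bar\gamma_{d_m}\le s_m$.

Knopp's (1928) inequality states that $\sum_d1/\bar\gamma_d\le2\sum_i1/\gamma_i$ for every positive sequence. Since $1/\gamma_i\le1/g_i+h/\bar\gamma_{i-1}$ for $i>\nu$, it follows that
$$\Big(\frac1N\sum_i\frac1{\gamma_i}\Big)^{-1}\ge(1-2h)V(s).$$

For non-negative $p_i\le p$ that sum to one, Lemma 1 of Laurent and Massart (2000) gives
$$\Pr\Big(\Big|\sum p_i\zeta_i^2-1\Big|>2\sqrt{px}+2px\Big)\le2e^{-x}.\tag{5}$$
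Apply this to the numerator and denominator of $t_d$, with $p=1/(hd)$ and $x=4\log d$. For $d\ge\nu$ we have $px\le4h^2$. Hence $t_d\le(1+10h)\bar\gamma_d$ for all $d\ge\nu$, except on an event of probability at most $4\sum_{d\ge\nu}d^{-4}\le\nu^{-2}$.

Now use Lemma A.5 with the sequence $\gamma_i/(1+11h)$ and a sufficiently small $\eta\le\nu^{-2}$. Then $P\in\mathcal P(s)$ with probability at least $1-2\nu^{-2}$. Let $v\ge(1-Ch)V(s)$ be the harmonic mean of this sequence. Jensen's inequality and Lemma A.3 give $E\Theta\ge v$ and $E\Theta^2\le Cv^2$. Using $\min(x,\ell)\ge x-x^2/\ell$ in (b), we obtain, for every predictor,
$$\sup_{P\in\mathcal P(s)}R(\hat y,P)\ge v-Cv^2/\ell-3\ell\nu^{-2}.$$
Take $\ell=\nu v$. □

**Proof of Theorem 3.3.** Work in the representation (4), and condition on $(Y,X)$. Put $\bar s_m=\|Q_mY\|^2/d_m$ and write
$$\hat s_m=\mathrm{RSS}(m)/d_m=\bar s_me^{-\Delta_m}.$$
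As a function of $U$, $e^{-\Delta_m}$ has the $\mathrm{Beta}((d_m-1)/2,1/2)$ law. With $d=d_m$, this gives
$$E_Ue^{d\Delta_m/4}=\frac{\Gamma(d/4-1/2)\,\Gamma(d/2)}{\Gamma(d/4)\,\Gamma(d/2-1/2)}\le C .$$

*Removing the dependence of the weights on $U$.* Let $\mathcal M_j$ be the non-empty groups, let $m_j$ be the kept models, and put $\tau_j=\tilde s_{m_j}^\kappa$. The weights are a function $\lambda_\omega$ of $\omega=(m_j,\tau_j)_j$. Given $U$, the density of $\omega$ is
$$f(\omega;\hat s)=\prod_j\hat s_{m_j}^{-\kappa}\exp\Big(-\tau_j\sum_{m\in\mathcal M_j}\hat s_m^{-\kappa}\Big).$$
Since $\hat s_m\le\bar s_m$ for all $m$,
$$f(\omega;\hat s)\le e^{\Delta_\omega}f(\omega;\bar s),\qquad\Delta_\omega=\kappa\sum_j\Delta_{m_j}.$$

Fix $\omega$. The geometric grouping gives
$$\kappa\sum_j\frac1{d_{m_j}}\le\frac{\kappa}{\nu(1-e^{-\epsilon})}\le2\epsilon.$$
Jensen's inequality therefore yields $E_Ue^{\Delta_\omega/(8\epsilon)}\le C$. For $x\ge0$ and $\epsilon\le1/32$, we have $e^x-1\le xe^x\le32\epsilon\,e^{x/(16\epsilon)}$. Thus $E_U(e^{\Delta_\omega}-1)^2\le C\epsilon^2$.

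Let $\phi_\omega$ be the squared error in (4) for $B=B_{\lambda_\omega}$. Cauchy–Schwarz and Lemmas A.2 and A.3 give
$$E_U[\phi_\omega e^{\Delta_\omega}]\le(1+C\epsilon)F(\lambda_\omega,\bar s).$$
Integrating over $\omega$ and $(Y,X)$, we get
$$R(\tilde y,P)\le(1+C\epsilon)\,EF(\lambda',\bar s),$$
where $\lambda'$ denotes the weights that the procedure produces from $s'_m=\mathcal E_m^{1/\kappa}\bar s_m$.

*The cost of grouping and perturbing.* Start from arbitrary weights, and move each weight to the kept model of its group. The numerator of $F(\cdot,s')$ grows by a factor of at most $e^\epsilon$. The new function $\Lambda$, evaluated at $t$, is at least the old one at $e^\epsilon t$, so $T$ is multiplied by at least $e^{-\epsilon}$. Lemma A.1 thus gives $F(\lambda',s')\le e^{3\epsilon}V(s')$. With $\mathcal R=\max_m\mathcal E_m/\min_m\mathcal E_m$, it follows that
$$F(\lambda',\bar s)\le e^{3\epsilon}\mathcal R^{1/\kappa}V(\bar s).$$
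Now
$$E\mathcal R^{1/2}\le\sum_{m,l}E(\mathcal E_m/\mathcal E_l)^{1/2}\le2M^2\le(M+1)^3.$$
Since $\kappa\ge2$, Jensen's inequality gives $E\mathcal R^{1/\kappa}\le(M+1)^{6/\kappa}=e^{6\epsilon}$. Finally, $\mathcal R$ is independent of $\bar s$, and $EV(\bar s)\le V(\sigma^2(\cdot))$ by concavity. □

**Proof of Corollary 3.4.** Part (i) follows from Theorems 3.2 and 3.3 and the monotonicity of $V$. By Lemma A.1, the ratio in (ii) lies between the smallest and the largest of the ratios $\hat\sigma^2(m)/\sigma^2(m)$. Apply (5) and a union bound. □

**Proof of Theorem 3.5.** Constants in this proof may depend on $r$.

(i) Given $(Y,X)$, the variable $U^\top Q_mU$ is $\mathrm{Beta}(d_m/2,|m|/2)$ and is independent of the direction of $Q_mU$. Hence
$$E\Big(\frac{U^\top Q_mY}{U^\top Q_mU}-\frac N{d_m}U^\top Q_mY\Big)^2=\sigma^2(m)\Big(\frac{N-2}{d_m-2}-\frac N{d_m}\Big)=O\Big(\frac{\sigma^2(m)}n\Big).$$
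By (4),
$$E(Y_N-\hat y_m)(Y_N-\hat y_l)=\frac N{d_md_l}E[Y^\top Q_mQ_lY]+O\Big(\frac{\sigma(m)\sigma(l)}{\sqrt n}\Big).$$

Let $v_m$ be the population residual of $y$ in model $m$, with sample column $\mathbf v_m$. Then $Q_mY=Q_m\mathbf v_m$. Let $\tilde Q_m$ be the residual projection for those linear combinations of regressors in $m$ that are uncorrelated with $v_l$. Define $\tilde Q_l$ symmetrically. The pair $(\tilde Q_m,\tilde Q_l)$ is independent of $(\mathbf v_m,\mathbf v_l)$, so
$$E[\mathbf v_m^\top\tilde Q_m\tilde Q_l\mathbf v_l]=E[v_mv_l]\,E\operatorname{tr}(\tilde Q_m\tilde Q_l)\le\sigma(m)\sigma(l)\big(\min(d_m,d_l)+1\big).$$
The matrix $\tilde Q_m-Q_m$ is a projection of rank at most one and is independent of $\mathbf v_m$; likewise for $l$. By Cauchy–Schwarz, removing the tildes changes the left side by $O(\sigma(m)\sigma(l)\sqrt n)$. Summing with weights $w_mw_l$ proves (i).

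(ii) Let $K=\max|m|$, and let $j(m)$ index a regressor that belongs only to $m$. With independent standard normals $v,z_1,\dots,z_K$ and $\varepsilon_j$, put
$$y=z_1/\delta,\qquad x_{j(m)}=y-\sqrt{s_m}\big(\sqrt{1-\delta^2}\,v+\delta\varepsilon_{j(m)}\big).$$
Define the other regressors in $\mathcal M$ by applying Lemma A.4 to $z_2,\dots,z_K$, and let all remaining ones be independent noise. This law belongs to $\mathcal P(s)$.

Least squares in model $m$ reproduces $x_{j(m)}$ exactly. As $\delta\to0$, a basis of that model converges to $z_1,\dots,z_{|m|}$. So, for almost every training sample, its prediction error converges in conditional mean square to $\sqrt{s_m}\,e_{|m|}$. Here $e_k$ is the error in predicting $v$ by least squares from $z_1,\dots,z_k$. We may choose $\delta$ after $n$, $\mathcal M$ and $s$, and the weights are non-negative. It therefore suffices to show that the conditional inner products satisfy
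$$\max_{j\le k\le K}\Big|\langle e_j,e_k\rangle-\frac N{N-j}\Big|\to0\quad\text{in probability}.$$

Let $\mathbf Z_k$ be the $n\times k$ training matrix, and let $b_k$ be the fitted coefficient vector. By Proposition 3.1 of Leeb (2008),
$$\|e_j\|^2=1+\|b_j\|^2\sim1+\chi^2_j/\chi^2_{N-j}.$$
Together with (5) and a union bound, this settles the case $j=k$.

For $j<k$, write $\mathbf Z_k=(\mathbf Z_j,\tilde{\mathbf Z})$, and let $c$ consist of the last $k-j$ entries of $b_k$. The normal equations give
$$\langle e_j,e_k\rangle-\|e_j\|^2=-b_j^\top(\mathbf Z_j^\top\mathbf Z_j)^{-1}\mathbf Z_j^\top\tilde{\mathbf Z}c .$$
The vector $c$ depends on $\tilde{\mathbf Z}$ only through its residuals after regression on $\mathbf Z_j$. Given these residuals, $\mathbf Z_j$ and the sample of $v$, the right side is centered normal. Its standard deviation is at most $\|b_j\|\|b_k\|/s_{\min}(\mathbf Z_K)$.

The smallest singular value $s_{\min}(\mathbf Z_K)$ is at least $\sqrt n-\sqrt K-t$ with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek (2001), Theorem II.13). The maximum of the right side over all pairs is therefore $O_p(\sqrt{\log n/n})$. □

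**Proof of Proposition 3.6.** Weights concentrated on one model give $V\le V_{\rm sel}$ in Lemma A.1(i). For the upper bound on $V_{\rm sel}$, use Lemma A.1(ii) with $\gamma(t)=V_{\rm sel}\,\nu/N$ for $t\le\nu$ and $\gamma(t)=2V_{\rm sel}\,t/N$ for $t>\nu$.

For averaging, let $H$ be the least non-decreasing concave function on $[0,\infty)$ with $H(0)=0$ and $H(d_m)\ge d_m/\sqrt{s_m}$ for all $m$. Given $w$, put
$$\psi(t)=\sum_{m:\,d_m\ge t}w_m\sqrt{s_m}/d_m.$$
Then $J_s(w)=N\int\psi^2$ and $\int\psi H'\ge1$. Cauchy–Schwarz gives $J_s(w)\ge N/\int(H')^2$. Equality holds for the weights on the vertices of $H$ that make $\psi$ proportional to $H'$. Thus
$$V_{\rm av}(s)=N\Big/\int_0^\infty H'(t)^2\,dt .\tag{6}$$

Write $h=H'$ and $\mu=H(t)/t$, so that $0\le h\le\mu$. The function
$$\gamma=(t^3/H^2)'=(3\mu-2h)/\mu^3$$
satisfies the hypothesis of Lemma A.1(ii). The identity
$$(3\mu-2h)\Big(2h^2+\tfrac34(\mu^2-2\mu h)\Big)-\mu^3=(h-\mu/2)^2(5\mu-4h)\ge0$$
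shows that $1/\gamma\le2h^2+\frac34(\mu^2-2\mu h)$. The function $\mu^2-2\mu h=-(H^2/t)'$ integrates to zero over $(0,\infty)$, because $H$ is bounded and is linear near zero. Hence
$$N/V\le2\int h^2=2N/V_{\rm av}.\qquad\square$$

## References

Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. *Ann. Statist.* **46**.

Beran, R. and Dümbgen, L. (1998). Modulation of estimators and confidence sets. *Ann. Statist.* **26**.

Breiman, L. and Freedman, D. (1983). How many variables should be entered in a regression equation? *J. Amer. Statist. Assoc.* **78**.

Chen, K., Jiang, D. and Zhang, X. (2026). Double descent, ensemble emergence, and large model averaging in high-dimensional multimodel prediction. arXiv:2605.13203.

Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

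Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* **I**.

Dicker, L.H. (2013). Optimal equivariant prediction for high-dimensional linear models with arbitrary predictor covariance. *Electron. J. Stat.* **7**.

Dicker, L.H. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. *Bernoulli* **22**.

Ein-Dor, L., Kela, I., Getz, G., Givol, D. and Domany, E. (2005). Outcome signature genes in breast cancer: is there a unique set? *Bioinformatics* **21**.

Goldenshluger, A. and Tsybakov, A. (2003). Optimal prediction for linear regression with infinitely many parameters. *J. Multivariate Anal.* **84**.

Golub, G.H., Heath, M. and Wahba, G. (1979). Generalized cross-validation as a method for choosing a good ridge parameter. *Technometrics* **21**.

Hansen, B.E. (2007). Least squares model averaging. *Econometrica* **75**.

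James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* **1**.

Knopp, K. (1928). Über Reihen mit positiven Gliedern. *J. London Math. Soc.* **3**.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**.

Leeb, H. (2008). Evaluation and selection of models for out-of-sample prediction when the sample size is small relative to the complexity of the data-generating process. *Bernoulli* **14**. arXiv:0802.3364.

Leung, G. and Barron, A.R. (2006). Information theory and mixing least-squares regressions. *IEEE Trans. Inform. Theory* **52**.

Marshall, A.W., Olkin, I. and Arnold, B.C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer.

McSherry, F. and Talwar, K. (2007). Mechanism design via differential privacy. *Proc. 48th FOCS*.

Mourtada, J. (2022). Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.* **50**.

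Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inf. Transm.* **16**.

Stein, C. (1960). Multiple regression. In *Contributions to Probability and Statistics*. Stanford Univ. Press.

Zellner, A. (1986). On assessing prior distributions and Bayesian regression analysis with $g$-prior distributions. In *Bayesian Inference and Decision Techniques*. North-Holland.
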